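# Root-n credible intervals from priors that ignore the design in high-dimensional linear regression: existence and its price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valid Bayesian inference on one coefficient of a sparse high-dimensional linear model is usually obtained by linking the prior to the design, or by departing from Bayes' rule. We ask whether this is necessary. Suppose that there are more coefficients than observations, the responses have a density, and a fixed square block of the design is invertible. We prove that every randomized rule that interpolates the data, and depends only on the set of interpolants, is almost surely a weak limit of ordinary posteriors. The priors do not depend on the data: they are finite Gaussian mixtures with an independent inverse gamma variance. Consequently, for Gaussian designs with bounded parameters, $d/n\to\infty$ and $s\log d=o(\sqrt n)$, some exchangeable prior gives uniformly valid credible intervals of oracle length, with no beta-min condition. Here $s$ bounds the sparsity of both the outcome and the treatment regression. Two further theorems, valid for every proper prior that ignores the treatment, show the price in this regime. Uniform root-n contraction is impossible if the posterior keeps the noise level away from zero, and the efficient normal approximation cannot hold uniformly in total variation. The positive results are existence theorems, not algorithms.

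**MSC2020 subject classifications:** Primary 62J05, 62F15; secondary 28A75.

**Keywords and phrases:** Bayesian ignorability, Bernstein–von Mises theorem, debiasing, prescribed projections.

## 1. Introduction

### 1.1. Problem setting

We observe $\Delta=(X,Y,Z)$, with $X,Y\in\mathbb R^n$ and $Z\in\mathbb R^{n\times d}$, from the model

$$Y=X\vartheta+Z\eta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).\tag{1.1}$$

The scalar $\vartheta$ is the effect of the treatment $X$, and $d$ may be much larger than $n$. Write $W=(X,Z)$, $\beta=(\vartheta,\eta)$ and $p=d+1$. Confounding enters through

$$X=Z\gamma+\omega,\qquad \omega\sim N(0,\sigma_1^2I_n).\tag{1.2}$$

True parameter values carry a star.

An *ordinary posterior* is obtained by applying Bayes' rule to the likelihood of (1.1) and a proper prior on $(\beta,\sigma^2)$. We call the prior *design-free* if it does not depend on the data, and *ignorable* if it may depend on $Z$ but not on $X$ or $Y$. A joint Bayesian analysis of (1.1)–(1.2) is of this kind whenever the parameters of the two equations are independent a priori. Our question is whether any such prior yields valid credible intervals for $\vartheta$ of length $O(n^{-1/2})$, uniformly over sparse $\eta$ and $\gamma$.

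### 1.2. Existing approaches

Frequentist intervals of this length come from debiasing or double selection (Zhang and Zhang, 2014; Belloni, Chernozhukov and Hansen, 2014). Sparse priors reproduce them when all nonzero signals are strong (Castillo, Schmidt-Hieber and van der Vaart, 2015).

To accommodate weak signals, Bayesian methods give up ignorability or Bayes' rule. Hahn et al. (2018) link the priors of the two regressions. Yang (2019) and Castillo et al. (2024) build the empirical correlations of $X$ and $Z$ into the prior. Chen, Fang and Liu (2025) correct the posterior afterwards.

Our starting point is the conditional Bayesian posterior of Wu, Narisetty and Yang (2023), which combines posteriors from three working regressions. Under sparsity and first-stage contraction assumptions, they show that it is close in total variation to the oracle law

$$U=N\Big(\vartheta^*+\frac{\omega^T\varepsilon}{\|\omega\|^2},\ \frac{\sigma^{*2}}{\|\omega\|^2}\Big).\tag{1.3}$$

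They point out that the construction is not fully Bayesian, and motivate it by a heuristic calculation of the bias of ordinary shrinkage posteriors. Related arguments against ignorable priors appear in Robins and Ritov (1997), Ritov et al. (2014) and Linero (2021).

### 1.3. A gap in the case against ordinary posteriors

The following informal picture explains why bias calculations for familiar priors do not settle the question. If the prior makes $\sigma$ very small, the posterior is essentially the prior restricted to the solutions of $W\beta=Y$. For $n=1$ and $p=2$, the data are a line in the plane, and posterior odds are ratios of integrals of the prior along that line.

Line integrals obey strong constraints. For example, their integral over a family of parallel lines is the same in every direction. However, such constraints can be met by hiding surplus mass on a set of lines of tiny probability. Falconer's (1986) "digital sundial" theorem uses this freedom to construct a set with prescribed projections in almost all directions. Posterior inference requires a version that prescribes the *densities* of the projections of a positive measure. Lemma 2 provides it.

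### 1.4. Our contributions

Theorem 1 shows that, when $p>n$ and under a mild nondegeneracy condition, design-free priors can imitate any rule that is supported on, and determined by, the solutions of $W\beta=Y$. For a fixed $Z$ of rank $n$, the conditional Bayesian posterior of $\vartheta$ is therefore itself a weak limit of ordinary posteriors.

Theorem 2 answers the question of Section 1.1 positively, for Gaussian designs with bounded parameters, $d/n\to\infty$ and $s\log d=o(\sqrt n)$. The prior does not even single out the treatment.

The construction has two unusual features. It drives $\sigma$ toward zero, and it approximates distribution functions rather than densities. Theorems 3 and 4 show that neither feature can be removed in this regime. They assume no smoothness, tail or independence property of the prior, and no posterior contraction for $\eta$.

Section 2 states the results, Section 3 proves them, and Section 4 discusses their limits.

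## 2. Methodology and results

### 2.1. Methodology

Call a design-free prior *standard* if $\beta$ follows a finite mixture of nondegenerate Gaussian laws and, independently, $\sigma^2$ is inverse gamma with shape $1$ and some scale $b>0$.

Let $\nu$ be a law for $(W,Y)$. It need not follow (1.1).

**Assumption 1.** *We have $p>n$. Under $\nu$, a fixed set of $n$ columns of $W$ forms an almost surely invertible matrix $W_0$, and $Y$ has a Lebesgue density given $W$.*

Let $W_1$ collect the other $k=p-n$ columns, and split $\beta=(u,z)\in\mathbb R^n\times\mathbb R^k$ accordingly. With $A=W_0^{-1}W_1$ and $y=W_0^{-1}Y$,

$$\{\beta:W\beta=Y\}=\{(y-Az,z):z\in\mathbb R^k\}.\tag{2.1}$$

An *interpolating rule* is a Markov kernel $Q(\cdot\mid A,y)$ on $\mathbb R^p$ that is concentrated on (2.1). Its law for $z$ is an arbitrary measurable function of $(A,y)$. A statistic is a function of $(A,y)$ exactly when it is unchanged by multiplying $(W,Y)$ on the left by an invertible matrix.

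Our method is to choose an interpolating rule with good frequentist properties, and then find a prior that imitates it.

### 2.2. What ordinary posteriors can achieve

**Theorem 1 (Universality).** *Under Assumption 1, for every interpolating rule $Q$ there are standard priors $\Pi_m$ such that, for $\nu$-almost every data set,*

$$\Pi_m(\beta\in\cdot\mid W,Y)\longrightarrow Q(\cdot\mid A,y)\quad\text{weakly as }m\to\infty.$$

*If $p$ is fixed and such a pair $(\nu_n,Q_n)$ is given for each $n<p$, one sequence of priors works for all these sample sizes.*

In two important cases, the invariance required of $Q$ is no real restriction.

**Corollary 1.** *In each case below, the kernel $Q$ on $\mathbb R$ is almost surely a weak limit of ordinary posteriors of $\vartheta$.*

*(a) $Z$ is fixed and has rank $n$, $Y$ has a density given $X$, and $Q(\cdot\mid X,Y)$ is arbitrary. The priors are ignorable.*

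*(b) The model is $Y_i=\vartheta X_i+f(T_i)+\varepsilon_i$ with $T_i\in\mathbb R^{m_0}$. The first coordinates of the $T_i$ are almost surely distinct, $Y$ has a density given $(X,T)$, and $Q$ is invariant under reordering the observations. The priors are design-free, with $f$ a polynomial.*

For uniform statements we use the following class.

**Assumption 2.** *Equations (1.1)–(1.2) hold with $Z,\omega,\varepsilon$ independent, and the rows of $Z$ are i.i.d. $N(0,\Sigma)$. The eigenvalues of $\Sigma$ and the variances $\sigma^{*2},\sigma_1^{*2}$ lie in $[1/M,M]$. Moreover $|\vartheta^*|,\|\gamma^*\|,\|\eta^*\|\le M$, and each of $\gamma^*,\eta^*$ has at most $s$ nonzero entries.*

Let $\mathcal P(s,M)$ be the set of these laws. Let $d_K$ denote the supremum distance between distribution functions.

**Theorem 2 (Normal approximation under a design-free prior).** *Fix $M\ge2$ and let $d/n\to\infty$. There are standard priors $\Pi_n$, exchangeable in the coordinates of $\beta$ and depending only on $(n,d,M)$, such that whenever $s\ge1$ and $s\log d=o(\sqrt n)$,*

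$$\sup_{P\in\mathcal P(s,M)}E_P\,d_K\big(\Pi_n(\vartheta\in\cdot\mid\Delta),U\big)\longrightarrow0 .$$

*Uniformly over $\mathcal P(s,M)$, the equal-tailed $1-\alpha$ credible interval has coverage $1-\alpha+o(1)$ and length $\{2z_{1-\alpha/2}\sigma^*/\sigma_1^*+o_P(1)\}/\sqrt n$.*

By exchangeability, the same posterior is valid for every coefficient whose column satisfies Assumption 2 in the role of $X$.

### 2.3. What ordinary posteriors cannot achieve

Let $\mathcal P_0$ consist of the laws in $\mathcal P(1,2)$ with $\Sigma=I$ and $\sigma^*=1$. Each regression then involves at most one control.

**Theorem 3 (The noise level must collapse).** *Let $d/n\to\infty$ and $\log d=o(\sqrt n)$. For any sequence $\sigma_0\in(0,1]$, put*

$$r=\frac{\sigma_0}{250}\sqrt{\frac{\log(d/n)}n}.$$

*Every sequence of ignorable priors satisfies*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_0}P\Big\{\Pi\big(|\vartheta-\vartheta^*|\le r,\ \sigma\ge\sigma_0\mid\Delta\big)<\tfrac34\Big\}\ge\frac1{18}.$$

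Taking $\sigma_0=1/2$ shows that an ignorable posterior cannot be, uniformly over $\mathcal P_0$, both root-n consistent for $\vartheta$ and consistent for $\sigma$.

**Corollary 2.** *In the setting of Theorem 3, suppose that the prior is supported on $\sigma\ge\sigma_0$, for example because $\sigma=1$ is known. Then no 95% credible interval can, uniformly over $\mathcal P_0$, have both asymptotic coverage at least 95% and length at most $r$ with probability tending to one.*

Indeed, such an interval would bound the probability in Theorem 3 by $0.05+o(1)$, and $0.05<1/18$.

**Theorem 4 (No normal approximation in total variation).** *If $\liminf d/n>0$, every sequence of ignorable priors satisfies*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_0}E_P\big\|\Pi(\vartheta\in\cdot\mid\Delta)-U\big\|_{TV}>0 .$$

### 2.4. Comparison with existing results

Our results separate the two conclusions of Wu, Narisetty and Yang (2023). Their asymptotic coverage can be attained by an ordinary posterior with a design-free prior. Their total variation approximation cannot be attained by any ignorable prior.

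There is no conflict with Robins and Ritov (1997). In their example the propensity score is known but cannot be learned from the sample, so every procedure that ignores it fails. Here it can be learned, and the design enters the likelihood of (1.1). Ritov et al. (2014) argue that independent priors also fail in the partially linear model, and Linero (2021) quantifies the difficulty for ridge, spike-and-slab and Gaussian process priors. Theorem 2 and Corollary 1(b) show that ignorability alone does not prevent a posterior from using what the sample reveals about confounding. Theorems 3 and 4 give forms of the objection that do hold for all ignorable priors.

Theorem 1 also differs from the brittleness results of Owhadi, Scovel and Sullivan (2015), where the perturbed prior is chosen for the observed data. Our prior is fixed beforehand and works for all data outside a set of small probability.

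## 3. Technical proofs

### 3.1. Positive measures with prescribed projections

The first lemma is an explicit version of the iterated "Venetian blind" construction of Davies (1952) and Falconer (1986). Part (ii) is the classical property. Part (i) is what lets us control densities.

For an integer $L\ge2$, with $\{\cdot\}$ the fractional part, let

$$F_L(t)=\frac1L\sum_{l=0}^{L-1}L^{-l}\{L^lt\},\qquad t\in[0,1).$$

Then $0\le F_L\le 2/L$.

**Lemma 1.** *Let $t$ be uniform on $[0,1)$ and $T=t-xF_L(t)$.*

*(i) If $0\le x<1$, then $T$ has a density bounded by $1/(1-x)$.*

*(ii) If $x>1$, then $T$ has a density that vanishes outside a set of measure at most $3x/L$.*

*Proof.* The function $F_L$ is piecewise affine with slope $1$, and all its jumps are downward. So $T$ is piecewise affine in $t$ with slope $1-x\neq0$ and upward jumps. This gives a density in both cases. In case (i) the map is increasing, which gives the bound.

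For (ii), let $m=\lfloor L/x\rfloor$ and divide $[0,1)$ into $L^m$ equal intervals. On each interval, $t-(x/L)\sum_{l<m}L^{-l}\{L^lt\}$ is affine with slope $1-xm/L\in[0,x/L]$. The remaining terms of $xF_L$ sum to a value in $[0,2xL^{-m-1}]$. Each interval is therefore mapped into an interval of length $3xL^{-m-1}$. ∎

For a nonempty open set $O\subset\mathbb R^k$, let $\mathcal S(O)$ be the cone of finite sums

$$(A,y)\mapsto\sum_l c_l\,1_{K_l}(y-Az_l),$$

where $c_l\ge0$, $z_l\in O$, and the $K_l\subset\mathbb R^n$ are axis-parallel cubes.

**Lemma 2.** *Let $\lambda$ be any probability law on $\mathbb R^{n\times k}$. Every finite nonnegative measurable function of $(A,y)$ is a limit, in $\lambda\otimes N(0,I_n)$-probability, of elements of $\mathcal S(O)$.*

*Proof.* After discarding a set of arbitrarily small probability, we may assume that $|A_{ij}|<R$ for all $i,j$. Let $\mathcal C$ be the closure of $\mathcal S(O)$ for convergence in probability. It is a closed convex cone.

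*Step 1: projected densities belong to $\mathcal C$.* Let $(u,z)$ have a law $\pi$ with compact support in $\mathbb R^n\times O$. Suppose that $u+Az$ has a density $\rho(A,\cdot)$ for $\lambda$-almost every $A$. Put

$$\rho^h(A,y)=\int h^{-n}1_{[0,h)^n}(y-u-Az)\,d\pi .$$

For almost every $A$, $\rho^h\to\rho$ in $L^1(dy)$ as $h\to0$. Discretizing $\pi$ approximates $\rho^h$ in the same sense by elements of $\mathcal S(O)$. Hence $\rho\in\mathcal C$.

*Step 2: a half-space of directions can be erased.* Fix $i,j$, a sign, and $\tau>-R$ with $\lambda(\pm A_{ij}=\tau)=0$. Let $\chi(A)=1\{\pm A_{ij}<\tau\}$. We claim that $\chi\,\mathcal C\subset\mathcal C$. By linearity and continuity, it suffices to prove $\chi\rho_0\in\mathcal C$ for

$$\rho_0(A,y)=h^{-n}1_{u_0+[0,h)^n}(y-Az_0),\qquad z_0\in O.$$

Write $x(A)=(R\pm A_{ij})/(R+\tau)=x_0+x_1A_{ij}$. Then $x>0$, $x\ne1$ almost surely, and $\chi=1\{x<1\}$. With $t$ uniform on $[0,1)^n$, set

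$$u=u_0+ht-hx_0F_L(t_i)e_i,\qquad z=z_0-hx_1F_L(t_i)e_j .$$

For large $L$, the law of $(u,z)$ has compact support in $\mathbb R^n\times O$. We have $u+Az=u_0+Az_0+hw$, where

$$w_i=t_i-x(A)F_L(t_i),\qquad w_l=t_l-x_1A_{lj}F_L(t_i)\quad(l\ne i).$$

Given $t_i$, the coordinates $(w_l)_{l\ne i}$ have joint density at most $1$. By Lemma 1, $u+Az$ has a density $\rho_L(A,\cdot)$, and by Step 1, $\rho_L\in\mathcal C$. Lemma 1 also gives two bounds.

- If $x(A)<1$, then $\rho_L\le h^{-n}/(1-x)$.
- If $x(A)>1$, then $\rho_L$ vanishes unless $y_i$ lies in a set of measure at most $3hx/L$.

By the first bound, $(\rho_L)$ is bounded in the Hilbert space $\mathcal H=L^2\big((1-x(A))_+\,\lambda(dA)\,dy\big)$. Since $F_L\to0$ uniformly, testing against continuous compactly supported functions shows that $\rho_L\to\rho_0$ weakly in $\mathcal H$. By Mazur's lemma there are finite convex combinations $\bar\rho_J\in\mathcal C$ of $\{\rho_{2^l}:l\ge J\}$ that converge to $\rho_0$ in the norm of $\mathcal H$.

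By the second bound, when $x(A)>1$ the function $\bar\rho_J$ vanishes unless $y_i$ lies in a set of measure at most $6hx2^{-J}$. Thus $\bar\rho_J\to\chi\rho_0$ in probability, which proves the claim.

*Step 3.* Fix $z_0\in O$. By repeated use of Step 2, $\mathcal C$ contains $1_B(A)1_K(y-Az_0)$ for every cube $K$ and every box $B$ whose bounding hyperplanes are $\lambda$-null. In the coordinates $(A,y-Az_0)$, nonnegative combinations of these indicators approximate every nonnegative continuous function of compact support. Such functions are dense among the nonnegative measurable ones. ∎

### 3.2. Proof for Theorem 1

It suffices to obtain convergence in $\nu$-probability in the bounded Lipschitz metric, since a subsequence then converges almost surely. Let $\lambda$ be the law of $A$. By Assumption 1, the law of $(A,y)$ is absolutely continuous with respect to $\lambda\otimes N(0,I_n)$. So the approximations of Lemma 2 hold in $\nu$-probability.

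Put $\iota(z)=(y-Az,z)$. This map is Lipschitz with constant $1+\|A\|$. Rounding $z$ to large, fine, finite grids approximates $Q$ by kernels $\sum_j g_j(A,y)\delta_{\iota(z_j)}$ with $g_j\ge0$. Approximate each $g_j$ by an element of $\mathcal S(O_j)$, where $O_j$ is an arbitrarily small ball around $z_j$. Given $\delta>0$, we obtain a finite sum

$$\tilde Q=\sum_l c_l1_{K_l}(y-Az'_l)\,\delta_{\iota(z'_l)}$$

that, with $\nu$-probability at least $1-\delta$, is nonzero and after normalization is within $\delta$ of $Q$.

Take the prior of $\beta$ proportional to

$$\pi=\sum_lc_l\,\mathrm{Leb}|_{K_l}\otimes\delta_{z'_l}.$$

Integrating out $\sigma^2$ gives the likelihood $k_b(Y-W\beta)$, where $k_b(v)=b^{-n/2}k_1(v/\sqrt b)$ and $k_1$ is a multivariate $t$ density. For bounded continuous $F$, as $b\to0$,

$$
\begin{aligned}
&|\det W_0|\int F(\beta)k_b(Y-W\beta)\,d\pi\\
&\quad=\sum_lc_l\int_{K_l}F(u,z'_l)\,|\det W_0|\,k_b\big(W_0(y-Az'_l-u)\big)\,du
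\longrightarrow\int F\,d\tilde Q .
\end{aligned}
$$

This holds unless some $y-Az'_l$ lies on $\partial K_l$, which is a null event. So for small $b$, the posterior is within $2\delta$ of $Q$ with probability at least $1-2\delta$.

Fix this $b$. The likelihood is positive, bounded and continuous in $\beta$. Hence weak convergence of priors on $\beta$ implies weak convergence of posteriors for every data set. Finite Gaussian mixtures are weakly dense, which proves the first assertion.

For the second assertion, construct $\pi_n$ as above for each $n<p$, and take the prior proportional to $\sum_n a^n\pi_n$ with $a>0$. Fix a sample size $n$. By Lebesgue differentiation, as $b\to0$ the integral $\int k_b(Y-W\beta)\,d\pi_{n'}$ has a finite limit for almost every $Y$. The limit is zero if $n'<n$, because the image of $\pi_{n'}$ under $W$ is carried by a compact null set. Letting $b\to0$ and then $a\to0$, the posterior weight of $\pi_n$ tends to one almost everywhere on $\{\tilde Q\ne0\}$. There are finitely many $n$, so one pair $(a,b)$ serves all of them. Pass to Gaussian mixtures as before. ∎

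### 3.3. Proof for Corollary 1

In both cases we choose $W_0$ among the columns of $Z$, so that $\vartheta$ is a coordinate of $z$. Once $Q$ is shown to be a function of $(A,y)$, setting the other coordinates of $z$ to zero makes it an interpolating rule, and Theorem 1 applies.

In (a), $W_0$ is fixed, so $(A,y)$ determines $(X,Y)$.

In (b), let the columns of $Z$ be all monomials of degree at most $n$, evaluated at the $T_i$. Take $W_0$ to be the Vandermonde block of the first coordinate. If two samples have the same $(A,y)$, each row of $(W',Y')$ is a linear combination of the rows of $(W,Y)$. The point $t'$ of such a row must equal some $T_i$. Otherwise, a product of $n$ affine functions would vanish at every $T_i$ but not at $t'$. Since the rows of $Z$ are linearly independent, the whole row equals row $i$. The map from sorted samples to $(A,y)$ is therefore injective and Borel, so it has a Borel inverse on its image. ∎

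### 3.4. Proof for Theorem 2

*Step 1: an invariant normal approximation.* We run residual-on-residual regression after the preconditioning of Jia and Rohe (2015). Let $H=(ZZ^T/d)^{-1/2}$ and $\langle a,a'\rangle_H=a^TH^2a'$. Inner products of this form between columns of $(W,Y)$ are unchanged by invertible row operations.

Let $\tau=\operatorname{tr}\Sigma/d\in[1/M,M]$. In law, $ZZ^T=\sum_l\lambda_l(\Sigma)g_lg_l^T$ with independent $g_l\sim N(0,I_n)$. Bernstein's inequality and a net of the unit sphere give

$$\tau H^2=I+E,\qquad \|E\|_{op}=O_P(\sqrt{n/d})=o_P(1).\tag{3.1}$$

All bounds in this step are uniform over $\mathcal P(s,M)$.

We have $Y=Z\varphi^*+e$, where $\varphi^*=\gamma^*\vartheta^*+\eta^*$ is $2s$-sparse and $e=\vartheta^*\omega+\varepsilon$. Given $Z$, the vectors $H\omega$ and $He$ are centered Gaussian. By (3.1), a chi-square tail bound and a union bound, there is $C_1=C_1(M)$ such that the following event has probability tending to one. For every $S\subset\{1,\dots,d\}$, the projections of $H\omega$ and $He$ on the span of $HZ_S$ have squared norm at most $C_1|S|\log d$.

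For $R\in\{X,Y\}$, minimize $\|R-Zg\|_H^2+4C_1|S|\log d$ over sets $S$ and vectors $g$ supported on $S$. Break ties between sets uniformly at random. Call the residuals $\tilde X$ and $\tilde Y$.

Let $D=Z(\hat g-g^*)$, where $g^*$ is $\gamma^*$ or $\varphi^*$. On the event above, every minimizer satisfies

$$\|D\|_H^2+4C_1|\hat S|\log d\le2\|D\|_H\sqrt{C_1(|\hat S|+2s)\log d}+8C_1s\log d .$$

Hence $|\hat S|\le6s$ and $\|D\|_H^2\le24C_1s\log d$. Applying the projection bounds again, the $H$-inner products among $(\tilde X,\tilde Y)$ differ from those among $(\omega,e)$ by $O(s\log d)=o(\sqrt n)$.

Define

$$\hat\vartheta=\frac{\langle\tilde X,\tilde Y\rangle_H}{\|\tilde X\|_H^2},\qquad \hat v=\frac{\|\tilde Y-\hat\vartheta\tilde X\|_H^2}{n\|\tilde X\|_H^2}.$$

Given $Z$, the second moment of $\omega^TE\varepsilon$ is at most $M^2n\|E\|_{op}^2$. Together with (3.1), this yields

$$\hat\vartheta=\vartheta^*+\frac{\omega^T\varepsilon}{\|\omega\|^2}+o_P(n^{-1/2}),\qquad \hat v=\frac{\sigma^{*2}}{\|\omega\|^2}\{1+o_P(1)\}.$$

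Let $N_1$ be $N(\hat\vartheta,\hat v)$ averaged over ties, using $N(0,1)$ when $\hat v$ is zero or undefined. Then

$$\sup_{P\in\mathcal P(s,M)}E_P\,d_K(N_1,U)\to0.\tag{3.2}$$

*Step 2: an interpolating rule.* Define $N_j$ in the same way, with column $j$ of $W$ in the role of $X$. Draw a uniformly random set $S$ of $n$ columns. Draw $\beta_j\sim N_j$ independently for $j\notin S$, and solve $W\beta=Y$ for $\beta_S$. This defines an interpolating rule $Q$ that is equivariant under permutations of the columns. Its $\vartheta$-marginal is within $n/p$ of $N_1$ in total variation.

*Step 3: the prior.* Fix $(n,d,M)$. Over all laws in $\mathcal P(d,M)$, the covariance matrix of a row of $(W,Y)$ has its spectrum in a compact subset of $(0,\infty)$. Let $\nu$ make all entries of $(W,Y)$ i.i.d. centered normal with a sufficiently large variance. Then Assumption 1 holds, and $dP/d\nu\le C_{n,d,M}$ for all these laws.

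Take the priors $\Pi_m$ given by Theorem 1 for $(\nu,Q)$. Since $\nu$ is invariant and $Q$ is equivariant, the posteriors from each coordinate permutation of $\Pi_m$ also converge to $Q$ almost surely. The average $\bar\Pi_m$ of these $p!$ priors is standard and exchangeable. Its posterior is a convex combination of theirs, so it converges to $Q$ too.

As $N_1$ has a continuous distribution function, dominated convergence gives

$$E_\nu\big[d_K(\bar\Pi_m(\vartheta\in\cdot\mid\Delta),N_1)-n/p\big]_+\to0\qquad(m\to\infty).$$

Choose $m$ so that this expectation is at most $1/(nC_{n,d,M})$, and call the prior $\Pi_n$. Under every $P$, its posterior has expected distance at most $n/p+1/n$ from $N_1$. With (3.2), this proves the approximation.

Finally, $\omega^T\varepsilon/(\sigma^*\|\omega\|)$ is exactly standard normal, so the distribution function of $U$ at $\vartheta^*$ is uniform on $[0,1]$. This gives the coverage. The length follows from the convergence of quantiles and from $\|\omega\|^2/n=\sigma_1^{*2}+o_P(1)$. ∎

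### 3.5. Proof for Theorem 3

Let $E_a=\{|\vartheta-a|\le r,\ \sigma\ge\sigma_0\}$. Say that a data set *succeeds at $a$* if its posterior gives $E_a$ mass at least $3/4$. Let $\alpha_n$ be the supremum in the theorem. We first show that success forces a moment bound on likelihood ratios. We then show that, under this bound, the posterior cannot tell a column of $Z$ from fresh noise.

Take $\varepsilon,\omega,G\sim N(0,I_n)$ and $J$ uniform on $\{1,\dots,d\}$, independent of each other and of $Z$. Write $Z_j$ for the $j$th column of $Z$, and put $E=E_0\cup E_{3r}$. On $\{\sigma\ge\sigma_0\}$, define the finite measure

$$d\rho\propto\sigma^{-n}\exp\{-\|\varepsilon-Z\eta\|^2/(2\sigma^2)\}\,d\Pi(\cdot\mid Z),$$

normalized so that $\rho(E)=1$. If $\Pi(E\mid Z)=0$, success at $0$ is impossible, and we set $\rho=0$.

For any data $(X,Y,Z)$, the posterior restricted to $\{\sigma\ge\sigma_0\}$ is proportional to $e^{\ell}\,d\rho$, where

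$$\ell=h^T\xi-\frac{\|h\|^2}{2\sigma^2},\qquad h=Y-X\vartheta-\varepsilon,\qquad \xi=\frac{Z\eta-\varepsilon}{\sigma^2}.$$

Put $\kappa=2\cdot33^2\,nr^2/\sigma_0^2$.

*Step 1: a moment bound.* Call $x\in\mathbb R^n$ *good* if $\|x\|^2\le4n$ and, for both $a\in\{0,32r\}$, the data sets $(X,Y)=(x,\varepsilon+ax)$ and $(-x,\varepsilon-ax)$ succeed at $a$. Write

$$C_F(t)=\int_F\cosh(t\,x^T\xi)\,d\rho.$$

This is nondecreasing in $t\ge0$. It is finite because the likelihood is bounded on $\{\sigma\ge\sigma_0\}$.

For the four data sets, $h=\pm(a-\vartheta)x$. If $x$ is good, then $\|h\|^2/(2\sigma^2)\le\kappa$ on $E\cup E_{32r}$. Success at $32r$ gives $E_{32r}$ at least the posterior mass of $E$, and success at $0$ gives $E_0$ at least the mass of $E_{32r}$. Adding these inequalities for the unnormalized masses over the two signs, we get

$$C_{E_{32r}}(r)\ge e^{-\kappa}C_E(28r),\qquad C_{E_0}(r)\ge e^{-\kappa}C_{E_{32r}}(r).$$

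By Cauchy–Schwarz and $\cosh^2t\le\cosh2t$, we also have $C_E(r)^2\le C_E(28r)$. Hence $C_E(28r)\le e^{2\kappa}C_E(28r)^{1/2}$, that is,

$$C_E(28r)\le e^{4\kappa}\quad\text{for good }x.\tag{3.3}$$

*Step 2: two confounded data sets.* For $v\in\mathbb R^n$, let $\Delta_v$ be the data set with $X=\omega+v$ and $Y=\varepsilon+6rv$. Let $\ell_v$ be the corresponding exponent.

For $v=Z_j$, the law of $\Delta_v$ is in $\mathcal P_0$, with $\vartheta^*=0$, $\gamma^*=e_j$ and $\eta^*=6re_j$. For $v=G$,

$$Y=3rX+\varepsilon+3r(G-\omega),$$

and $G-\omega$ is independent of $X$. The law of $\Delta_G$ is therefore within $O(\sqrt n\,r^2)=o(1)$, in total variation, of the member of $\mathcal P_0$ with $\vartheta^*=3r$, $\gamma^*=\eta^*=0$ and $\sigma_1^{*2}=2$.

Now let $v$ be $Z_J$ or $G$. The eight data sets that define goodness of $\omega$ and $\omega+v$ have laws that are mixtures of members of $\mathcal P_0$ with $\vartheta^*=a$. So, with probability at least $1-9\alpha_n-o(1)$, both vectors are good and $\Delta_v$ succeeds, at $0$ if $v=Z_J$ and at $3r$ if $v=G$.

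Work on this event. We have $h=(6r-\vartheta)(\omega+v)-6r\omega$, and $|6r-\vartheta|\le7r$ on $E$. Thus, on $E$, $\|h\|^2/(2\sigma^2)\le\kappa$ and

$$e^{2|h^T\xi|}\le\cosh\big(28r(\omega+v)^T\xi\big)+\cosh\big(28r\,\omega^T\xi\big).$$

By (3.3),

$$\int_Ee^{2|\ell_v|}\,d\rho\le B^2,\qquad B^2:=2e^{6\kappa}.$$

Jensen's inequality then gives $\int_Ee^{\ell_v}\,d\rho\ge1/B$. Define

$$D(v)=\int(1_{E_{3r}}-1_{E_0})\min(e^{\ell_v},8B^3)\,d\rho .$$

Without the truncation, this integral is at least $1/(2B)$ under success at $3r$, and at most $-1/(2B)$ under success at $0$. The truncation changes it by at most $B^2/(8B^3)=1/(8B)$. With $\psi(t)=\min\{1,(4Bt)_+\}$, we conclude that

$$E\psi(D(G))-E\psi(D(Z_J))\ge1-18\alpha_n-o(1).\tag{3.4}$$

*Step 3: the two cases are indistinguishable.* As a function of $v$, the exponent $\ell_v$ is a linear combination of $1,v_1,\dots,v_n,\|v\|^2$. The positivity sets of such functions form a class of VC dimension at most $n+2$. Its Rademacher average over any $d$ points is at most $C\sqrt{n/d}$ (Vershynin, 2018, Section 8.3).

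Since $\min(e^\ell,8B^3)=\int_0^{8B^3}1\{\ell>\log t\}\,dt$, the function $D/(8B^3)$ is a signed mixture of indicators of these sets, with total weight at most one. Let $\mathcal F$ be the nonrandom class of all such mixtures. It obeys the same Rademacher bound.

The function $D$ is determined by $(Z,\varepsilon,\omega)$, which is independent of $(G,J)$. The columns $Z_j$ are i.i.d. with the law of $G$. By symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), the left side of (3.4) is at most

$$E\sup_{F\in\mathcal F}\Big|E_G\psi(8B^3F(G))-\frac1d\sum_{j=1}^d\psi(8B^3F(Z_j))\Big|\le CB^4\sqrt{n/d}.$$

Our choice of $r$ gives $12\kappa\le0.42\log(d/n)$. Since $B^4=4e^{12\kappa}$, the bound tends to zero. Hence $\liminf\alpha_n\ge1/18$. ∎

### 3.6. Proof for Theorem 4

Suppose that the supremum tends to zero along a subsequence. Since the prior is ignorable, the absolutely continuous part of the posterior of $\vartheta$ has a density of the form

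$$g(\vartheta)=f_Z(\vartheta,Y-X\vartheta)/m(\Delta),$$

where the function $f_Z$ depends only on $Z$ and the prior.

Take $\vartheta^*=0$, $\eta^*=0$ and $\sigma_1^*=1$. Let $X=\omega+V$, where $V=0$ or $V=Z_J$, with $J$ uniform and independent. Fix a small $\delta>0$ and put $t=\delta/\sqrt n$. Let $\vartheta_1$ be independent and uniform on $[0,t]$, and let $\vartheta_2=\vartheta_1+t$. Define

$$a_k(w)=\log f_Z(\vartheta_k,w)+\|w\|^2/2,\qquad k=1,2,$$

with $a_k=0$ where the logarithm is infinite.

The density $g_U$ of $U$ is proportional to $\exp(-\|\varepsilon-\vartheta\omega\|^2/2)$, and $\sqrt n/\min_{[0,2t]}g_U=O_P(1)$. Convergence in total variation therefore implies $g(\vartheta_k)/g_U(\vartheta_k)\to1$ in probability. Subtracting the logarithms for $k=1,2$ and writing $w=\varepsilon-\vartheta_1X$, we get

$$a_2(w-tX)-a_1(w)=-tV^Tw+R+o_P(1).\tag{3.5}$$

Here $R$ does not depend on $w$, and $R=0$ when $V=0$. Since $\|\vartheta_1X\|=O_P(1)$, contiguity shows that (3.5) also holds when $w$ is an independent $N(0,I_n)$ vector.

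Let $\phi$ be the density of $N(0,I_n)$, and put $\psi_k=e^{ia_k/\delta}\sqrt\phi$. Write $T_h$ for translation by $h$, and $\mathcal N(f)=(E\|f\|_{L^2(\mathbb R^n)}^2)^{1/2}$ for a random function $f$. We have $\|T_h\sqrt\phi-\sqrt\phi\|_{L^2}\le\|h\|/2$. Also $|E_we^{-iZ_J^Tw/\sqrt n}|\to e^{-1/2}$ in probability. So the two cases of (3.5) give

$$
\begin{aligned}
\mathcal N(T_{t\omega}\psi_2-\psi_1)&\le\delta/2+o(1),\\
\mathcal N(T_{t(\omega+Z_J)}\psi_2-\psi_1)&\ge(2-2e^{-1/2})^{1/2}-\delta-o(1).
\end{aligned}
$$

Translations are isometries. With $\omega'$ an independent copy of $\omega$, it follows that

$$\mathcal N(T_{t(\omega-\omega')}\psi_2-\psi_2)\le\delta+o(1),\qquad \mathcal N(T_{tZ_J}\psi_2-\psi_2)\ge0.88-2\delta-o(1).\tag{3.6}$$

Because $\liminf d/n>0$, there is $C_2\ge4$ such that $\|ZZ^T/d\|_{op}\le C_2$ with probability tending to one. On that event, for every $\zeta\in\mathbb R^n$,

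$$E_J|1-e^{it\zeta^TZ_J}|^2\le C_2\min(1,t^2\|\zeta\|^2)\le C_2\,E|1-e^{it\zeta^T(\omega-\omega')}|^2 .$$

The function $\psi_2$ depends only on $(Z,\vartheta_1)$. Plancherel's identity and (3.6) now give $0.88-2\delta\le\sqrt{C_2}\,\delta$, which is false for small $\delta$. ∎

## 4. Discussion

In the regime of Theorem 2, the possibility of uniformly valid root-n credible intervals from an ignorable prior depends on how the noise level is treated. With $\sigma$ known, no such prior gives valid 95% intervals of that length. With $\sigma$ unknown, some design-free prior gives intervals of oracle length, but its posterior cannot be uniformly consistent for $\sigma$.

We do not recommend these priors for data analysis. The proof gives no bound on the number of mixture components and no sampling algorithm. The practical message comes from Theorems 3 and 4. An analyst who wants root-n inference together with a consistent noise level, or the efficient normal approximation in total variation, must link the prior to the treatment model or use a surrogate such as the conditional Bayesian posterior.

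Theorem 3 uses a single confounder and gives the lower bound $\sqrt{\log(d/n)/n}$. We have not determined how the best rate over all ignorable priors with known $\sigma$ depends on $s$.
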